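\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\LQ}{\mathbb{L}^2(Q)}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hh}{\hat{h}}

\begin{document}

\title[A short proof of stability for the VCHE]{A short proof of Lipschitz stability under second-order conditions for optimal control of the viscous Camassa--Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K20; 49K40; 76D55; 35Q35}
\keywords{viscous Camassa--Holm equations; optimal control; second-order sufficient condition; Lipschitz stability; initial data}

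\begin{abstract}
We give a short proof of a theorem of Anh and Giang on the distributed control of the three-dimensional viscous Camassa--Holm equations in a bounded domain, with convex pointwise control constraints. It says that a local solution satisfying the second-order sufficient condition is Lipschitz stable, in the $L^2$ norms, under $H^1$-bounded perturbations of the initial velocity. The cost integrands are of class $C^2$ and convex in the control, and their state derivatives are globally Lipschitz. As in the original proof, we also assume that the cost is quadratically coercive in the control and that the reduced cost is twice Fr\'echet differentiable in $L^2$ at the solution. Uniform positive upper and lower bounds on the control Hessian can replace these last two conditions. Stability, existence of perturbed solutions and quadratic growth are all deduced from one inequality for the first derivative of the cost. No adjoint equation, second derivative of the control-to-state mapping or extended critical cone is used.
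\end{abstract}

\maketitle

\section{INTRODUCTION}

Fix a bounded domain $\Omega\subset\mathbb{R}^3$ of class $C^3$ and a time $T>0$, and put $Q=\Omega\times(0,T)$. We are concerned with the problem
\begin{equation}\tag{\textbf{P}}
\text{minimize}\quad \cJ(u,h)=\int_Q L(x,t,u,h)\,dxdt+\int_\Omega F(x,u(x,T))\,dx,
\end{equation}
in which the velocity $u$ is driven by the force $h$ through the viscous Camassa--Holm equations (VCHE)
\begin{equation}\label{vche}
\begin{cases}
\partial_t(u-\alpha^2\Delta u)+\nu(Au-\alpha^2\Delta Au)+\nabla p\\
\hspace{60pt}=u\times\big(\nabla\times(u-\alpha^2\Delta u)\big)+h &\text{in } Q,\\
\nabla\cdot u=0 &\text{in } Q,\\
u=Au=0 &\text{on } \partial\Omega\times(0,T),\\
u(0)=u_0 &\text{in } \Omega.
\end{cases}
\end{equation}
The constants $\alpha$ and $\nu$ are positive, $A$ is the Stokes operator, and $u_0\in D(A)$. Given a nonempty closed convex set $\mathcal{M}\subset\mathbb{R}^3$, possibly unbounded, the admissible controls are
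\[
\cH=\{h\in (L^2(Q))^3:\ h(x,t)\in\mathcal{M}\text{ a.e. in }Q\}.
\]
The model case is velocity tracking, where $L=|u-u_d|^2+\frac{\gamma}{2}|h|^2$ and $F=|u-u_T|^2$ with $\gamma>0$ and square integrable targets $u_d,u_T$.

System \eqref{vche} is also known as the Navier--Stokes-$\alpha$ model. Its inviscid version comes from the Euler--Poincar\'e theory of Holm, Marsden and Ratiu \cite{HMR}. Global well-posedness is due to Foias, Holm and Titi \cite{FHT} in the periodic case and to Marsden and Shkoller \cite{MS} in bounded domains. An account of the control literature for this model can be found in \cite{AG}, and sparse controls have since been studied in \cite{G}.

Anh and Giang \cite{AG} asked how a local solution $\hh$ of $(\textbf{P})$ moves when $u_0$ is replaced by $u_0+\phi_\varepsilon$, where $\phi_\varepsilon\in D(A)$ tends to zero in $H^1$. Their main result \cite[Theorem 4.3]{AG} states that, under the second-order sufficient condition, local solutions $h_\varepsilon\to\hh$ of the perturbed problems satisfy
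\begin{equation}\label{goal}
\|h_\varepsilon-\hh\|_{L^2(Q)}\le C\|\phi_\varepsilon\|_{L^2(\Omega)}\qquad\text{for small }\varepsilon.
\end{equation}
Their argument follows the scheme of Casas and Tr\"oltzsch \cite{CT22} for semilinear parabolic equations. It passes through $H^3$ estimates, two derivatives of the control-to-state mapping, a quadratic growth theorem, two convergence theorems for perturbed minimizers, a stability estimate for the adjoint state, and coercivity on an extended critical cone.

We prove \eqref{goal} without these steps. We assume that $L$ and $F$ are of class $C^2$, that $L$ is convex in $h$, and that $L_u$ and $F_u$ are globally Lipschitz. We further assume one of two conditions. The first, used in \cite{AG}, is that $L$ is quadratically coercive in $h$ and the reduced cost is twice Fr\'echet differentiable at $\hh$ in $L^2$. The second is that $L_{hh}$ is bounded and uniformly positive definite along the optimal state. Remark \ref{reading} explains how we read the hypotheses of \cite{AG}, and Example \ref{example} shows that pointwise smoothness and coercivity alone are not enough.

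The proof rests on two observations. First, after $I+\alpha^2A$ is inverted, the nonlinearity of the VCHE obeys the Navier--Stokes bound $\|N(u,v)\|_{L^2}\le C\|u\|_{H^2}\|v\|_{H^1}$. Differences of states and linearized states then solve the same linear equation, whose two energy estimates are all that we need. This also produces the $L^2$ norm in \eqref{goal}, whereas the energy inequality in the proof of \cite[Lemma 4.4]{AG} contains the $H^1$ norm of the perturbation. Second, the perturbation can be put inside the usual compactness argument for second-order conditions. Writing $J_\phi$ for the reduced cost with initial datum $u_0+\phi$, we obtain
\begin{equation}\label{idea}
J_\phi'(h)(h-\hh)\ge\delta\|h-\hh\|_{L^2(Q)}^2
\end{equation}
for admissible $h$ near $\hh$, as long as $\phi$ is bounded in $H^1$ and is small in $L^2$ compared with $h-\hh$. At a local solution the left side is nonpositive, so $\phi$ cannot be that small. This is \eqref{goal}.

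Several ingredients are borrowed. Normalizing a sequence and splitting off its weak limit is the classical argument for Legendre forms \cite{BS}; a version for costs that are not $C^2$ in $L^2$ is in \cite{CT12}. Deriving stability from growth conditions like \eqref{idea} is the approach of strong metric subregularity; see \cite{DJV} for parabolic equations and \cite{DJNS} for the two-dimensional Navier--Stokes equations, where such growth conditions are hypotheses. Writing the nonlinearity with a Lie bracket is the Euler--Poincar\'e point of view \cite{HMR}. Lemma \ref{legendre} adapts the classical fact that a Fr\'echet differentiable superposition operator on $L^2$ is affine \cite{AZ}. No result of \cite{AG} is used.

Section 2 contains the estimates for the state equations and the assumptions on the cost. Section 3 proves \eqref{idea} and quadratic growth. The stability result is Theorem \ref{main} in Section 4.

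\section{PRELIMINARIES AND AUXILIARY RESULTS}

\subsection{Function spaces and an inequality for the nonlinear term}
We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $\mathbb{L}^2(\Omega)=(L^2(\Omega))^3$, and put $\|u\|=|\nabla u|$. For pointwise values, $|\cdot|$ is the Euclidean norm. The norm of $\LQ=(L^2(Q))^3$ is $\|\cdot\|_Q$. Let $V$ be the space of divergence-free fields in $(H_0^1(\Omega))^3$, let $H$ be its closure in $\mathbb{L}^2(\Omega)$, and let $\mathcal{P}$ be the orthogonal projection onto $H$. On $D(A)=V\cap(H^2(\Omega))^3$ the norm $|Au|$ is equivalent to the $H^2$ norm \cite{CF}. Put
\begin{gather*}
\Lambda=I+\alpha^2A,\qquad G=\Lambda^{-1}\mathcal{P},\\
X=C([0,T];H)\cap L^2(0,T;V),\qquad Y=L^2(0,T;D(A))\cap H^1(0,T;H).
\end{gather*}
The operator $\Lambda$ is an isomorphism from $D(A)$ onto $H$. The space $Y$ embeds continuously in $C([0,T];V)$, and compactly in $X$ by the Aubin--Lions--Simon theorem \cite{S}.

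Let $[g,u]=(g\cdot\nabla)u-(u\cdot\nabla)g$. This equals $\nabla\times(u\times g)$ for divergence-free fields, so the weak form of \eqref{vche} is
\begin{equation}\label{weak}
\frac{d}{dt}(\Lambda u,g)+\nu(\Lambda u,Ag)+([g,u],\Lambda u)=(h,g)\qquad\forall g\in D(A).
\end{equation}

\begin{lemma}\label{nonlinear}
The formula
\[
2(N(u,v),\Lambda g)=([g,u],\Lambda v)+([g,v],\Lambda u),\qquad g\in D(A),
\]
defines a symmetric bilinear map $N:D(A)\times D(A)\to H$, and
\begin{equation}\label{N}
|N(u,v)|\le C|Au|\,\|v\|,\qquad (N(u,u),\Lambda u)=0.
\end{equation}
\end{lemma}

\begin{proof}
The embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$ give
\[
|[g,v]|\le C|Ag|\,\|v\|,\qquad \|[g,u]\|\le C|Ag|\,|Au|.
\]
The field $[g,u]$ is divergence-free and vanishes on $\partial\Omega$, because $g$ and $u$ have these properties. Hence it lies in $V$, and
\[
([g,u],\Lambda v)=([g,u],v)+\alpha^2(\nabla[g,u],\nabla v).
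\]
Both terms defining $N$ are therefore bounded by $C|Au|\,\|v\|\,|\Lambda g|$, and the Riesz theorem gives $N$ and its bound. The last identity follows from $[u,u]=0$.
\end{proof}

In particular,
\begin{equation}\label{NXY}
\|N(u,v)\|_{L^1(0,T;H)}\le C\|u\|_Y\|v\|_X\qquad\forall u,v\in Y,
\end{equation}
and by symmetry we may choose which factor carries the stronger norm. For $u\in Y$, equation \eqref{weak} with the initial datum $u_0+\phi$ becomes
\begin{equation}\label{state}
u'+\nu Au+N(u,u)=Gh,\qquad u(0)=u_0+\phi.
\end{equation}
The weak solutions of \cite{AG} belong to $Y$ and satisfy \eqref{weak}, so they coincide with the solutions constructed below.

\subsection{Existence and uniqueness of solutions}
For $a\in Y$ set
\[
\cD_az=z'+\nu Az+2N(a,z).
\]
By \eqref{N}, this is a bounded linear operator from $Y$ to $L^2(0,T;H)$.

\begin{lemma}\label{linear}
For $f\in L^2(0,T;H)$ and $z_0\in V$ there is a unique $z\in Y$ with $\cD_az=f$ and $z(0)=z_0$. Uniformly for $a$ in a bounded subset of $Y$,
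\[
\|z\|_Y\le C\big(\|z_0\|+\|f\|_{L^2(0,T;H)}\big),\qquad
\|z\|_X\le C\big(|z_0|+\|f\|_{L^1(0,T;H)}\big).
\]
\end{lemma}

\begin{proof}
Test the equation with $Az$ and with $z$. By \eqref{N} and Young's inequality,
\begin{align*}
\frac{d}{dt}\|z\|^2+\nu|Az|^2&\le C|Aa|^2\|z\|^2+C|f|^2,\\
\frac{d}{dt}|z|^2+\nu\|z\|^2&\le C|Aa|^2|z|^2+2|f|\,|z|.
\end{align*}
Gronwall's lemma applies because $|Aa|^2\in L^1(0,T)$. The first line gives the first estimate, with $z'$ bounded through the equation. The second line gives $\|z\|_X^2\le C(|z_0|^2+\|f\|_{L^1(0,T;H)}\|z\|_X)$, hence the second estimate and uniqueness. The Galerkin approximations built on the eigenfunctions of $A$ also satisfy the first estimate, and a weak limit of them is a solution.
\end{proof}

If $u,\bar u\in Y$ solve \eqref{state} with data $(\phi,h)$ and $(\bar\phi,\bar h)$, the symmetry of $N$ gives
\begin{equation}\label{diff}
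\cD_{(u+\bar u)/2}(u-\bar u)=G(h-\bar h),\qquad (u-\bar u)(0)=\phi-\bar\phi.
\end{equation}

\begin{lemma}\label{wellposed}
For $(\phi,h)\in V\times\LQ$, problem \eqref{state} has a unique solution $u=S_\phi(h)\in Y$. Bounded sets of data give bounded sets in $Y$. If $h_n\rightharpoonup h$ in $\LQ$, then $S_\phi(h_n)\to S_\phi(h)$ in $X$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{diff} and Lemma \ref{linear}. Testing with $\Lambda u$ removes the nonlinear term and yields
\[
\frac{d}{dt}\big(|u|^2+\alpha^2\|u\|^2\big)+\nu\big(\|u\|^2+\alpha^2|Au|^2\big)\le C|h|^2.
\]
This bounds $u$ in $L^\infty(0,T;V)\cap L^2(0,T;D(A))$, and then in $Y$ by \eqref{N} and the equation. The same bound holds for the Galerkin approximations. If $u_n\rightharpoonup u$ in $Y$, then $u_n\to u$ in $X$, and by \eqref{NXY}
\[
N(u_n,u_n)-N(u,u)=N(u_n+u,u_n-u)\to0\quad\text{in }L^1(0,T;H).
\]
So we can pass to weak limits in the equation. This proves existence and, with uniqueness, the last assertion.
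\end{proof}

\subsection{The control-to-state mapping}
Let $R_af$ be the solution in Lemma \ref{linear} with $z_0=0$, and put $Z_a=R_aG$. The operator $Z_a$ is bounded from $\LQ$ to $Y$, hence compact from $\LQ$ to $X$.

\begin{lemma}\label{compare}
Let $a,b$ range over a bounded subset of $Y$, let $v\in\LQ$, and let $z\in Y$ satisfy $\cD_az=Gv$. Then
\begin{gather}
\|z-Z_bv\|_X\le C\big(|z(0)|+\|a-b\|_X\|v\|_Q\big),\label{comp}\\
Z_av-Z_bv=-2R_bN(a-b,Z_av).\label{resolvent}
\end{gather}
The mapping $S_\phi:\LQ\to X$ is of class $C^1$, and $S_\phi'(h)=Z_u$ with $u=S_\phi(h)$.
\end{lemma}

\begin{proof}
Since $\cD_a-\cD_b=2N(a-b,\cdot)$, we have
\[
\cD_a(z-Z_bv)=-2N(Z_bv,a-b),\qquad \cD_b(Z_av-Z_bv)=-2N(a-b,Z_av).
\]
The first identity gives \eqref{comp} by Lemma \ref{linear} and \eqref{NXY}, and the second is \eqref{resolvent}. By \eqref{diff}, $y=S_\phi(h+k)-u$ satisfies $y=Z_{u+y/2}k$. Thus $\|y\|_Y\le C\|k\|_Q$ for small $k$, and \eqref{comp} gives $\|y-Z_uk\|_X\le C\|k\|_Q^2$. Continuity of the derivative follows from \eqref{comp} as well.
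\end{proof}

\subsection{Assumptions on the objective functional}
Put $J_\phi(h)=\cJ(S_\phi(h),h)$ and $J=J_0$. Fix $\hh\in\cH$ and $\hu=S_0(\hh)$ such that both integrands in $\cJ(\hu,\hh)$ are integrable. We usually omit the arguments $(x,t)$, and we write $\nabla L=(L_u,L_h)$. The following assumptions are in force from now on.

\smallskip
$(\mathbf{H}_1)$ The functions $L$ and $F$ are measurable in $(x,t)$ and of class $C^2$ in the remaining variables, and $L$ is convex in $h$. The functions $\nabla L(\cdot,0,0)$ and $F_u(\cdot,0)$ are square integrable, and $L_{uu}$, $L_{uh}$, $F_{uu}$ are bounded.

\smallskip
$(\mathbf{H}_2)$ At least one of the following holds.
\begin{itemize}
\item[(a)] $L(x,t,u,h)\ge c|h|^2+\psi(x,t)$ for some $c>0$ and $\psi\in L^1(Q)$, and $J$ is twice Fr\'echet differentiable at $\hh$ in $\LQ$.
\item[(b)] There are $\gamma,K>0$ such that $\gamma I\le L_{hh}(x,t,\hu(x,t),\xi)\le KI$ for a.e.\ $(x,t)\in Q$ and all $\xi\in\mathbb{R}^3$.
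\end{itemize}

\begin{remark}\label{reading}
The setting of \cite{AG} is covered by $(\mathbf{H}_1)$ and (a). Convexity, the bounds at the origin, coercivity and the bounds on $L_{uu},L_{uh},F_{uu}$ come respectively from the assumptions $(\mathbf{A}_1)$, $(\mathbf{A}_2)$, $(\mathbf{A}_3)$ and $(\mathbf{B}_2)$ of that paper. Two points are left implicit there.

First, smoothness and $(\mathbf{B}_2)$ are imposed in an unspecified neighborhood of $(\hu,\hh)$ and are then applied to the perturbed optimal pairs. These pairs are known to converge only in norms, such as that of $Y\times\LQ$, which do not restrict pointwise values. We therefore read these conditions as holding for all values of $(u,h)$.

Second, $J''(\hh)$ is used as a Fr\'echet derivative in $\LQ$: the proofs of \cite[Theorem 3.1 and Lemma 4.6]{AG} take $J$ to be of class $C^2$ near $\hh$ in that space. We make this an explicit hypothesis, but only at the point $\hh$.
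\end{remark}

By $(\mathbf{H}_1)$, the linear functional
\[
\ell(w)=\int_QL_u(\hu,\hh)\cdot w\,dxdt+\int_\Omega F_u(\hu(T))\cdot w(T)\,dx
\]
is bounded on $X$. The next lemma is not needed for the tracking cost, where (b) is evident.

\begin{lemma}\label{legendre}
Under $(\mathbf{H}_1)$, condition {\rm(a)} implies condition {\rm(b)}.
\end{lemma}

\begin{proof}
Let $\xi\in\mathbb{R}^3$ and $k=\xi\mathbf{1}_B$, where $B\subset Q$ is a ball with fixed center and measure $m\to0$. By \eqref{diff} and \eqref{resolvent}, $y=S_0(\hh+k)-\hu$ satisfies
\[
\|y\|_Y=O(m^{1/2}),\qquad y=Z_{\hu}k-R_{\hu}N(y,y).
\]
Since $m^{-1/2}k\rightharpoonup0$ and $Z_{\hu}$ is compact, $\|y\|_X=o(m^{1/2})$. Then \eqref{NXY} gives $\|y-Z_{\hu}k\|_X=o(m)$. As $L_u$ and $F_u$ are Lipschitz,
\begin{align*}
J(\hh+k)-\cJ(\hu,\hh+k)&=\ell(y)+O\big(\|y\|_X^2+\|y\|_X\|k\|_Q\big)\\
&=\ell(Z_{\hu}k)+o(m).
\end{align*}
In particular $L(\hu,\hh+\xi)$ is locally integrable. Taylor's formula for $J$ now gives
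\begin{multline*}
\frac1m\int_B\big[L(\hu,\hh+\xi)-L(\hu,\hh)\big]\,dxdt\\
=\frac1m\Big[J'(\hh)k-\ell(Z_{\hu}k)+\tfrac12J''(\hh)k^2\Big]+o(1).
\end{multline*}
The main term on the right is a polynomial in $\xi$ of degree at most two, whose Hessian has norm at most $K=\|J''(\hh)\|$. Apply Lebesgue's differentiation theorem to the left side for all $\xi\in\mathbb{Q}^3$. Polynomials of degree at most two that converge on $\mathbb{Q}^3$ converge coefficientwise. Hence, for a.e.\ center $(x,t)$, the continuous function $L(x,t,\hu(x,t),\cdot)$ is such a polynomial, with Hessian at most $KI$. The lower bound in (a) forces this Hessian to be at least $2cI$.
\end{proof}

From here on we use only $(\mathbf{H}_1)$ and (b). Following the path $(0,0)\to(\hu,0)\to(\hu,h)\to(u,h)$, we find $|\nabla L(u,h)|\le\sigma+C(|u|+|h|)$ with $\sigma\in L^2(Q)$, and $F_u$ satisfies a similar bound. Thus $\cJ$ is of class $C^1$ on $X\times\LQ$ and Lipschitz on bounded sets. By Lemma \ref{compare}, $J_\phi$ is of class $C^1$, with
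\begin{equation}\label{first}
J_\phi'(h)v=\cJ'(u,h)(Z_uv,v),\qquad u=S_\phi(h).
\end{equation}
Moreover, $J_\phi$ is weakly sequentially lower semicontinuous. Indeed, if $h_n\rightharpoonup h$, then $J_\phi(h_n)-\cJ(u,h_n)\to0$ by Lemma \ref{wellposed}, and $\cJ(u,\cdot)$ is convex and continuous.

\section{SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS}

For $v\in\LQ$ and $z=Z_{\hu}v$, define
\begin{align*}
q(v)={}&\int_Q\nabla^2L(\hu,\hh)(z,v)\cdot(z,v)\,dxdt\\
&+\int_\Omega F_{uu}(\hu(T))z(T)\cdot z(T)\,dx-2\ell\big(R_{\hu}N(z,z)\big).
\end{align*}

\begin{lemma}\label{expansion}
Let $\rho_n\to0^+$ and $v_n\rightharpoonup v$ in $\LQ$. Let $\{\phi_n\}$ be bounded in $V$, with $|\phi_n|=o(\rho_n)$. Put $h_n=\hh+\rho_nv_n$ and $M_n=\int_0^1L_{hh}(\hu,\hh+s\rho_nv_n)\,ds$. Then
\begin{equation}\label{exp}
\frac{[J_{\phi_n}'(h_n)-J'(\hh)]v_n}{\rho_n}=q(v)+\int_QM_n(v_n-v)\cdot(v_n-v)\,dxdt+o(1).
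\end{equation}
\end{lemma}

\begin{proof}
Put $u_n=S_{\phi_n}(h_n)$, $y_n=(u_n-\hu)/\rho_n$ and $z_n=Z_{u_n}v_n$. The sequences $\{u_n\}$ and $\{z_n\}$ are bounded in $Y$. By \eqref{diff},
\[
\cD_{(u_n+\hu)/2}\,y_n=Gv_n,\qquad |y_n(0)|=|\phi_n|/\rho_n\to0,
\]
so $\|u_n-\hu\|_X=O(\rho_n)$ by Lemma \ref{linear}. By \eqref{comp}, both $y_n-Z_{\hu}v_n$ and $z_n-Z_{\hu}v_n$ tend to zero in $X$. Since $Z_{\hu}$ is compact,
\begin{equation}\label{conv}
y_n\to z\quad\text{and}\quad z_n\to z\quad\text{in }X,\qquad\text{where }z=Z_{\hu}v.
\end{equation}
By \eqref{first} and \eqref{resolvent}, the left side of \eqref{exp} equals
\begin{equation}\label{split}
\rho_n^{-1}\big[\cJ'(u_n,h_n)-\cJ'(\hu,\hh)\big](z_n,v_n)-2\ell\big(R_{\hu}N(y_n,z_n)\big).
\end{equation}
The second term tends to the last term of $q(v)$ by Lemma \ref{linear}, because \eqref{NXY} and \eqref{conv} give
\[
N(y_n,z_n)-N(z,z)=N(z_n,y_n-z)+N(z,z_n-z)\to0\quad\text{in }L^1(0,T;H).
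\]

In the first term of \eqref{split}, we vary first $h$ and then $u$. This gives $\nabla L(u_n,h_n)-\nabla L(\hu,\hh)=\rho_nE_n(y_n,v_n)$, with the $6\times6$ matrix
\[
E_n=\int_0^1\Big(\partial_u\nabla L(\hu+s\rho_ny_n,h_n)\ \Big|\ \partial_h\nabla L(\hu,\hh+s\rho_nv_n)\Big)\,ds.
\]
These matrices are uniformly bounded by $(\mathbf{H}_1)$ and (b). They converge in measure to $E=\nabla^2L(\hu,\hh)$, since $(u_n,h_n)\to(\hu,\hh)$ in measure. By \eqref{conv} and dominated convergence, both $E_n(y_n,v)$ and $E_n^{\top}(z_n,v)$ converge to $E(z,v)$ in $L^2(Q)$. Now
\begin{align*}
E_n(y_n,v_n)\cdot(z_n,v_n)={}&E_n(y_n,v)\cdot(z_n,v)+M_n(v_n-v)\cdot(v_n-v)\\
&+\big[E_n(y_n,v)+E_n^{\top}(z_n,v)\big]\cdot(0,v_n-v).
\end{align*}
After integration, the first summand tends to the first term of $q(v)$, and the last tends to zero because $v_n-v\rightharpoonup0$. In the same way,
\[
\rho_n^{-1}\big[F_u(u_n(T))-F_u(\hu(T))\big]\to F_{uu}(\hu(T))z(T)\quad\text{in }\mathbb{L}^2(\Omega).
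\]
Pairing this with $z_n(T)\to z(T)$ gives the remaining term of $q(v)$.
\end{proof}

Taking $\phi_n=0$ and the constant sequences $v$ and $-v$, we see that
\[
J''(\hh)v^2:=\frac{d^2}{ds^2}J(\hh+sv)\Big|_{s=0}
\]
exists and equals $q(v)$. In case (a), this notation agrees with the Fr\'echet derivative.

Let $\mathcal{T}_{\cH}(\hh)$ be the closure of the convex cone generated by $\cH-\hh$. The cone of critical directions is
\[
C_0(\hh)=\{v\in\mathcal{T}_{\cH}(\hh):\ J'(\hh)v=0\}.
\]
The first-order condition and the second-order sufficient condition are
\begin{align}
J'(\hh)(h-\hh)&\ge0\qquad\forall h\in\cH,\label{FOC}\\
J''(\hh)v^2&>0\qquad\forall v\in C_0(\hh)\setminus\{0\}.\label{SSC}
\end{align}

\begin{theorem}\label{key}
Assume $(\mathbf{H}_1)$, $(\mathbf{H}_2)$, \eqref{FOC} and \eqref{SSC}. For every $r>0$ there is $\delta>0$ such that
\[
J_\phi'(h)(h-\hh)\ge\delta\|h-\hh\|_Q^2
\]
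for all $h\in\cH$ and $\phi\in V$ with $\|h-\hh\|_Q\le\delta$, $\|\phi\|\le r$ and $|\phi|\le\delta\|h-\hh\|_Q$.
\end{theorem}

\begin{proof}
Suppose that the assertion with $\delta=1/n$ fails at $(h_n,\phi_n)$ for every $n$. Then $\rho_n=\|h_n-\hh\|_Q\in(0,1/n]$ and $|\phi_n|\le\rho_n/n$. Along a subsequence, the unit vectors $v_n=(h_n-\hh)/\rho_n$ converge weakly to some $v\in\mathcal{T}_{\cH}(\hh)$ with $\|v\|_Q\le1$. Since $M_n\ge\gamma I$ and $\|v_n-v\|_Q^2\to1-\|v\|_Q^2$, Lemma \ref{expansion} gives
\[
\frac1n>\frac{J_{\phi_n}'(h_n)v_n}{\rho_n}\ge\frac{J'(\hh)v_n}{\rho_n}+J''(\hh)v^2+\gamma\big(1-\|v\|_Q^2\big)+o(1).
\]
The first term on the right is nonnegative by \eqref{FOC}, and this inequality bounds it from above. Hence $J'(\hh)v=0$, that is, $v\in C_0(\hh)$. Dropping that term, we get
\[
J''(\hh)v^2+\gamma\big(1-\|v\|_Q^2\big)\le0.
\]
This contradicts \eqref{SSC} if $v\ne0$, and it contradicts $\gamma>0$ if $v=0$.
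\end{proof}

The case $\phi=0$ gives the quadratic growth of \cite[Theorem 3.1]{AG}. We shall not need it for stability.

\begin{corollary}
Under the assumptions of Theorem \ref{key}, $J(h)\ge J(\hh)+\frac\delta2\|h-\hh\|_Q^2$ for all $h\in\cH$ with $\|h-\hh\|_Q\le\delta$.
\end{corollary}

\begin{proof}
With $k=h-\hh$, we have $J(h)-J(\hh)=\int_0^1J'(\hh+sk)k\,ds\ge\int_0^1\delta s\|k\|_Q^2\,ds$.
\end{proof}

\section{STABILITY WITH RESPECT TO THE INITIAL DATA}

For $\phi\in V$, the perturbed problem is
\begin{equation}\tag{$\textbf{P}_\phi$}
\min_{h\in\cH}J_\phi(h).
\end{equation}
Local solutions are meant in the sense of $\LQ$.

\begin{theorem}\label{main}
Assume $(\mathbf{H}_1)$ and $(\mathbf{H}_2)$, and let $\hh$ be a local solution of $(\mathbf{P})$ satisfying \eqref{SSC}. For every $r>0$ there is $\delta>0$ such that the following holds for all $\phi\in V$ with $\|\phi\|\le r$.
\begin{itemize}
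\item[(i)] Every local solution $h$ of $(\mathbf{P}_\phi)$ with $\|h-\hh\|_Q\le\delta$ satisfies
\begin{equation}\label{lip}
\|h-\hh\|_{\LQ}\le\delta^{-1}\|\phi\|_{\mathbb{L}^2(\Omega)}.
\end{equation}
\item[(ii)] If $\|\phi\|_{\mathbb{L}^2(\Omega)}<\delta^2$, such a local solution exists.
\end{itemize}
In particular, let $\{\phi_\varepsilon\}$ be bounded in $V$ and tend to zero in $\mathbb{L}^2(\Omega)$. Then, for small $\varepsilon$, the problems $(\mathbf{P}_{\phi_\varepsilon})$ have local solutions $h_\varepsilon$ that converge to $\hh$ in $\LQ$, and every such family satisfies \eqref{goal}.
\end{theorem}

\begin{proof}
Condition \eqref{FOC} holds because $\hh$ is a local solution and $\cH$ is convex. Take $\delta$ from Theorem \ref{key}, and put $\cH_\delta=\{h\in\cH:\|h-\hh\|_Q\le\delta\}$.

Let $h$ be any local minimizer of $J_\phi$ on the convex set $\cH_\delta$. Then $J_\phi'(h)(h-\hh)\le0$. If $|\phi|<\delta\|h-\hh\|_Q$, then $h\ne\hh$ and Theorem \ref{key} gives $J_\phi'(h)(h-\hh)>0$, which is impossible. So $h$ satisfies \eqref{lip}. This proves (i).

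The set $\cH_\delta$ is weakly sequentially compact and $J_\phi$ is weakly sequentially lower semicontinuous, so $J_\phi$ has a minimizer $h$ on $\cH_\delta$. As just shown, $h$ satisfies \eqref{lip}. If $|\phi|<\delta^2$, this gives $\|h-\hh\|_Q<\delta$, so $h$ is a local solution of $(\mathbf{P}_\phi)$. This proves (ii). The last assertion follows from (i) and (ii), with $C=\delta^{-1}$.
\end{proof}

We close with an example that plays no part in the proof. It shows that Fr\'echet differentiability cannot be deleted from (a), even when $J''(\hh)v^2$ exists for every $v$.

\begin{example}\label{example}
Take $u_0=0$, $\mathcal{M}=\mathbb{R}^3$ and
\[
L=(1+T-t)|h|^2-\log(1+|h|^2),\qquad F=|u|^2.
\]
Then $(\mathbf{H}_1)$ holds, $L\ge\frac12|h|^2-1$, and $\hh=0$ is the unique global solution. Condition (b) holds with $\gamma=0$, which suffices for the proofs of \eqref{first} and Lemma \ref{expansion}. Hence, for $v\ne0$,
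\[
J''(0)v^2=2|(Z_0v)(T)|^2+2\int_Q(T-t)|v|^2\,dxdt>0.
\]

Let $Aw=\lambda w$ with $|w|=1$, and let $\phi_\varepsilon=\varepsilon w$. Suppose that there are local solutions $h_\varepsilon$ of $(\mathbf{P}_{\phi_\varepsilon})$ with $\|h_\varepsilon\|_Q=O(\varepsilon)$. By \eqref{diff} and Lemma \ref{linear}, along a sequence $\varepsilon\to0$ we have $h_\varepsilon/\varepsilon\rightharpoonup v$ in $\LQ$ and $S_{\phi_\varepsilon}(h_\varepsilon)/\varepsilon\rightharpoonup y$ in $Y$, where
\[
y'+\nu Ay=Gv,\qquad y(0)=w.
\]
Divide the equation $J_{\phi_\varepsilon}'(h_\varepsilon)k=0$ by $2\varepsilon$, and use \eqref{comp} and $|L_h-2(T-t)h|\le|h|^2$. For bounded $k$ the limit is
\[
\big(y(T),(Z_0k)(T)\big)+\int_Q(T-t)\,v\cdot k\,dxdt=0.
\]
Choosing $k=\kappa(t)w$ with arbitrary $\kappa\in L^\infty(0,T)$, we find
\[
(T-t)(v(t),w)=-\frac{e^{-\nu\lambda(T-t)}}{1+\alpha^2\lambda}\,(y(T),w)\qquad\text{for a.e. }t.
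\]
Since $v$ is square integrable, this forces $(y(T),w)=0$, and then $(v(t),w)=0$ for a.e.\ $t$. But the equation for $y$ now gives $(y(T),w)=e^{-\nu\lambda T}\ne0$. So no family of local solutions satisfies \eqref{goal}.
\end{example}

\end{document}
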